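# Pragmatic Causal Feature Learning over Time: A Dichotomy and a Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pragmatic causal feature learning discards distinctions that make no difference to an agent. Kinney and Watson (2020) raise the worry that the result reflects only the agent's interests, and ask how it relates to the causal states of a process. We address both questions for coarsenings of the history of a finite, controlled hidden Markov system. We require coarsenings to be recursively updatable and to support a good choice after every history. For systems whose matrices are positive and meet a generic nondegeneracy condition, we prove a dichotomy. For almost every utility function, either a bounded number of recent rounds determines an optimal intervention, or every such coarsening determines the whole causal state, with an error that vanishes with its regret. This holds for all discount factors below $1/2$, and for all discount factors below $1$ if utilities may depend on enough earlier rounds.

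Let $D$ be the Hausdorff dimension of the limiting causal states. If $D<1$, almost every agent is of the first kind. Suppose instead that $D>1$, that the effects of some intervention distinguish all beliefs, and that agents are myopic or their utilities may depend on at least two earlier rounds. Then the second kind has positive measure. Moreover, for each $\alpha<D-1$, a positive-measure set of agents needs more than $\epsilon^{-\alpha}$ macro-values at arbitrarily small regrets $\epsilon$. The exponent $D-1$ cannot be improved in general.

**Keywords:** Causal Feature Learning; Coarse-Graining; Causal States; Expected Utility; Hausdorff Dimension.

## 1. Introduction

A scientist who replaces a detailed record with a few categories must decide which differences to ignore. One view holds that the system settles this, so that two situations belong together when they have the same causal consequences. Another holds that our purposes settle it, so that two situations belong together when they call for the same action. How far apart these views are is a mathematical question.

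Causal feature learning (CFL), due to Chalupka et al. (2015, 2017), implements the first view. Its counterpart for processes is the partition of histories into *causal states* (Shalizi and Crutchfield, 2001; Barnett and Crutchfield, 2015). Kinney and Watson (2020) implement the second view with pragmatic causal feature learning (PCFL). They close by considering the objection that PCFL merely hands the agent's interests back to it, and by proposing a comparison with the decisional states of Brodu (2011). Brodu merges causal states according to a utility function, and observes that the merged states lose the Markov property.

Several literatures bear on what an agent must then remember. If a summary of the past need not be updatable, a number of values independent of the system suffices for near-optimal control (Hutter, 2014). Finite memory is known to suffice when beliefs stay away from the decision boundary (Rabin, 1963; Sondik, 1978), and finite windows are known to be suboptimal in some systems (Kutay et al., 2026). For prediction, memory grows at a rate governed by the fractal dimension of the causal states (Marzen and Crutchfield, 2017; Jurgens and Crutchfield, 2021). Selection theorems show that competence across a suitable *family* of tasks or environments forces an agent to represent features of its world (Richens and Everitt, 2024; Nayebi, 2026; Yamin et al., 2026). These results do not say what a single, typical goal requires.

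We show that there are only two typical answers. Under the conditions on systems and discounting stated in Sects. 2 and 4, almost every goal either permits a finite coarsening with no loss, or forces every adequate updatable coarsening to recover the causal states. Below dimension one, only the first case has positive measure. Above dimension one, under two further conditions, the second case has positive measure as well, and we bound the number of macro-values that it demands.

Sect. 2 defines the systems we study. Sect. 3 shows why pragmatic coarsenings must be refined if they are to be updated. Sect. 4 states the dichotomy and the threshold, Sect. 5 bounds the size of adequate coarsenings, and Sect. 6 gives examples. Sect. 7 concludes. Proofs are in the appendices.

## 2. Causal Feature Learning over Time

Let a cause $C$ and an effect $E$ have finite ranges $R_C$ and $R_E$, each with at least two values. Let $Z$ be a hidden variable with $n\ge2$ values. In each round an intervention sets $C$, an effect is observed, and $Z$ takes a new value. A *system* is a family of nonnegative $n\times n$ matrices
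$$T_{ce}(z,z')=p(e,z'\mid z,\hat c),\qquad \sum_e T_{ce}\mathbf 1=\mathbf 1\ \text{ for each } c,$$
where $\hat c$ marks an intervention and $\mathbf 1$ is a column of ones.

A record of several rounds is a word $w=a_1\cdots a_j$ over $\Sigma=R_C\times R_E$, and we put $T_w=T_{a_1}\cdots T_{a_j}$. A *belief* is a row vector in the simplex $\Delta$ of distributions over $Z$. After the record $w$, Bayes' rule turns the belief $x$ into
$$x\cdot w=\frac{xT_w}{xT_w\mathbf 1}.$$
The denominator, written $p(w\mid x)$, is the probability of the effects in $w$ under the interventions in $w$. We fix any prior $x_0$, so that the belief after a history $h$ is $x_0\cdot h$. The equivalence relation of CFL takes the following form:

> **Causal Equivalence**: $h\sim h'$ iff $p(w\mid x_0\cdot h)=p(w\mid x_0\cdot h')$ for every word $w$.

Its classes are the causal states. Write $\wedge^2T$ for the matrix of $2\times2$ minors of $T$, so that $(x\wedge y)\wedge^2T=xT\wedge yT$. We use two conditions on systems.

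> **Regularity**: A system is *regular* iff every $T_a$ is invertible with positive entries, the matrices $T_a$ have no common nontrivial invariant subspace, and neither do the matrices $\wedge^2T_a$.

> **Revealing Effects**: A system is *revealing* iff for some $c$ the vectors $T_{ce}\mathbf 1$, $e\in R_E$, span $\mathbb R^n$.

Regular systems form an open set of full Lebesgue measure (Appendix A). So do revealing systems when $|R_E|\ge n$. In a regular system the vectors $T_w\mathbf 1$ span an invariant subspace, and hence all of $\mathbb R^n$. Two histories are therefore causally equivalent iff they yield the same belief. We measure the distance between causal states by the Euclidean distance between these beliefs.

The *cylinder* $\Delta_w=\{x\cdot w:x\in\Delta\}$ contains every belief that can follow a record ending in $w$. Let $d_w$ be its diameter. The set of limiting causal states is
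$$K=\bigcap_{N}\ \bigcup_{|w|=N}\Delta_w.$$
We write $D$ for the Hausdorff dimension of $K$, and put $D^*=\inf\{t>0:\sum_w d_w^{\,t}<\infty\}$. The cylinders of each length cover $K$, so $D\le D^*$.

## 3. A Problem for Pragmatic Coarsening

Suppose a farmer plants rice or wheat each season. A hidden climate regime is wet or dry. The season's rainfall matches the regime with probability $.7$, and the regime then persists with probability $.8$, whatever is planted. If $x$ is the probability of the wet regime, a rainy season changes it to
$$.2+.6\cdot\frac{.7x}{.7x+.3(1-x)}.$$
Let the farmer's utilities make rice the better crop exactly when $x>.6$. On pragmatic grounds, two categories of history seem to be enough: those that call for rice and those that call for wheat.

The farmer cannot operate with these categories alone. Histories with $x$ near $.3$ and near $.55$ both call for wheat. After one rainy season their beliefs are near $.5$ and $.64$, and they call for different crops. To find the next category, the farmer needs the detail that the coarsening was meant to replace. A macrovariable that can stand in for the record must satisfy the following condition:

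> **Recursive Coarsening**: A function $\phi$ on histories is *recursive* iff $\phi(h)=\phi(h')$ implies $\phi(ha)=\phi(h'a)$ for all $a\in\Sigma$.

To meet this condition we must split the two categories, then split the pieces, and so on. The splitting might stop after finitely many steps. It might continue all the way to the causal states. Or it might converge to some infinite, intermediate partition peculiar to the agent. A pragmatist would expect the third outcome to be common. We show that it has measure zero.

## 4. Pragmatic Causal Feature Learning over Time

Fix a discount factor $\gamma\in[0,1)$ and an integer $k\ge0$. The *context* of a round is the word $s\in\Sigma^k$ formed by the $k$ preceding rounds. From now on histories have length at least $k$, and $s(w)$ denotes the last $k$ letters of $w$. An agent receives utility $u(s,c,e)\in\mathbb R$ in each round. The case $\gamma=0$, $k=0$ gives the agents of Kinney and Watson. Utility functions form a finite-dimensional space, which we equip with Lebesgue measure.

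A *plan* $\sigma$ chooses each intervention as a function of the effects observed since the plan began. Let $J_u(s,x,\sigma)$ be its expected discounted utility from context $s$ and belief $x$. Let $V_u(s,x)$ be the maximum over all plans, and $Q_u(s,x,c)$ the maximum over plans that begin with $c$. The *regret* of $c$ is
$$G_u(s,x,c)=V_u(s,x)-Q_u(s,x,c),$$
and $c$ is *optimal* when its regret is zero.

> **Pragmatic Adequacy**: A coarsening $\phi$ is *$\epsilon$-adequate* for $u$ iff for each of its values there is a $c$ such that $G_u(s(h),x_0\cdot h,c)\le\epsilon$ for every history $h$ with that value.

We call $(\gamma,k)$ *admissible* if
$$\gamma^{\max(k,1)+1}<(1-\gamma)^2.$$
This holds for every $k$ when $\gamma<1/2$, and for all sufficiently large $k$ when $\gamma<1$. It ensures that subsidizing an intervention makes it more attractive now, even though the subsidy could also be collected later.

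**Proposition 1 (Dichotomy).** *Fix a regular system and an admissible $(\gamma,k)$. For almost every $u$, one of the following holds.*

*(i) There is an $N\ge k$ such that, for each word $w$ of length $N$, a single intervention is optimal in context $s(w)$ at every belief in $\Delta_w$. Thus the last $N$ rounds form a finite, recursive, $0$-adequate coarsening.*

*(ii) For every $\rho>0$ there is an $\epsilon>0$ such that every recursive $\epsilon$-adequate coarsening $\phi$ satisfies*
$$\phi(h)=\phi(h')\ \Longrightarrow\ |x_0\cdot h-x_0\cdot h'|<\rho .$$
*In particular, every recursive $0$-adequate coarsening refines the partition into causal states.*

*If $K$ is infinite, the two cases are mutually exclusive.*

Case (ii) concerns all $n-1$ coordinates of the belief, even when the agent only ever chooses between two interventions. When $k=0$, the causal states are themselves recursive and $0$-adequate. In case (ii) they are then the coarsest such partition, so the pragmatic and goal-free procedures return the same macrovariable.

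The dimension of the causal states governs whether case (ii) has positive measure.

**Proposition 2 (Threshold).** *Fix a regular system and an admissible $(\gamma,k)$.*

*(a) If $D<1$, then case (i) holds for almost every $u$.*

*(b) If $D>1$, the system is revealing, and $\gamma=0$ or $k\ge2$, then case (ii) holds on a set of $u$ of positive measure.*

Part (b) cannot hold for almost every $u$, since an open set of agents always prefer the same intervention.

## 5. An Algorithm, and the Size of Pragmatic Coarsenings

Let $M_u(\epsilon)$ be the least number of values of a recursive $\epsilon$-adequate coarsening, and define the *memory exponent*
$$\alpha(u)=\limsup_{\epsilon\to0}\frac{\log M_u(\epsilon)}{\log(1/\epsilon)}.$$
For comparison, a coarsening that locates the causal state to within $\epsilon$ yields a cover of $K$ at scale $\epsilon$. It therefore has at least $\epsilon^{-D+o(1)}$ values.

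The following construction looks back only as far as the decision requires. Call a word $w$ *settled* if $|w|\ge k$ and some intervention has regret at most $\epsilon$ in context $s(w)$ throughout $\Delta_w$.

> **Algorithm 1** (input: a system, $\gamma$, $u$ and $\epsilon>0$)
> 1. Starting from the empty word and prepending letters, list all unsettled words.
> 2. Let $\mathcal P$ consist of the empty word and all prefixes of the words $aw$, where $a\in\Sigma$ and $w$ is unsettled.
> 3. Let $\phi(h)$ be the longest suffix of $h$ that belongs to $\mathcal P$.

Lines 2 and 3 are the string-matching construction of Aho and Corasick (1975). The algorithm gives the upper bound in our next result.

**Proposition 3 (Memory).** *Fix a regular system.*

*(a) If $(\gamma,k)$ is admissible, then $\alpha(u)\le\max(D^*-1,0)$ for almost every $u$.*

*(b) If $D>1$, the system is revealing, and $\gamma=0$ or $k\ge2$, then for every $\alpha<D-1$ we have $\alpha(u)>\alpha$ on a set of $u$ of positive measure.*

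When both parts apply,
$$D-1\ \le\ \operatorname*{ess\,sup}_u\ \alpha(u)\ \le\ D^*-1 .$$
The shift by one has a geometric source. The agent needs precision only near its decision boundary, which cuts a slice of codimension one through $K$. The lower bound shows that an agent cannot in general do better by encoding the past more cleverly. Its proof builds on Kaufman's (1968) Fourier-analytic proof of the projection theorem of Marstrand (1954).

## 6. Examples

### 6.1 The Farmer

The system of Sect. 3 is regular. Its two update maps are increasing, with fixed points near $.289$ and $.711$. They send the interval between these points onto approximately $[.289,.508]$ and $[.492,.711]$, so $K$ is the whole interval. A threshold inside $K$ lies in the interior of cylinders of every length, which rules out case (i). Almost every myopic farmer with such a threshold must therefore track the causal state.

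Now let rainfall match the regime with probability $.9$. Both update maps take values in $[.2,.8]$. On that interval their derivatives, $.054/(.1+.8x)^2$ and $.054/(.9-.8x)^2$, sum to less than $.9$. Hence $K$ is covered by $2^N$ intervals of total length at most $.9^N$, and Hölder's inequality gives $D<1$. Almost every myopic farmer can now act optimally by remembering a fixed number of seasons.

### 6.2 Sharpness of the Exponent

The two bounds of Proposition 3 come arbitrarily close on open sets of systems, near every dimension above one.

**Proposition 4.** *Let $D_0>0$, $\eta>0$ and $n>D_0+1$. For $|R_C|=2$ and $|R_E|$ sufficiently large, there is a nonempty open set of regular, revealing systems with*
$$D_0-\eta\le D\le D^*\le D_0+\eta .$$

Thus both sides of the threshold occur robustly, and $D-1$ in Proposition 3(b) cannot be replaced by $D-1+\eta$ for any $\eta>0$.

## 7. Discussion and Conclusion

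The objection considered by Kinney and Watson is that a pragmatic coarsening may tell us about the agent and nothing about the system. For the recursive coarsenings studied here, Proposition 1 says how much room there is for this worry. A typical agent's interests either reduce the system to finitely many values, or fail to remove even one distinction between causal states. In the second case, agents with unrelated goals are driven to the same description. Proposition 2 shows that a property of the system, its dimension, governs whether that case arises.

The results have several limits. We take the system as known and its matrices as positive. Adequacy is required after every history, including those produced by suboptimal interventions, and the proof of Proposition 3(b) for $\gamma>0$ places the hard decision after such a history. For $\gamma\ge1/2$, Proposition 1 does not cover utilities that ignore the context, since these form a null set when $k>0$. Finally, we do not determine the memory exponent when $D<D^*$, or give a general criterion at $D=1$.

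## Appendix A: Preliminaries

We write $X\lesssim Y$ for $X\le\text{const}\cdot Y$, and $X\asymp Y$ when both $X\lesssim Y$ and $Y\lesssim X$. Constants may depend on the system and on quantities fixed at the start of a proof. They never depend on words, beliefs, plans, $N$, $\delta$ or $\epsilon$.

**Regularity is generic.** Having a common nontrivial invariant subspace is a closed condition, because Grassmannians are compact. So regularity is open. On the affine hull of the set of systems, two matrices $T_{ce}$ and $T_{c'e}$ with $c\ne c'$ range freely. Take the first to be diagonal with distinct prime entries, and the second to have no zero entry or zero $2\times2$ minor. Polynomials in the first give all coordinate projections, so products of the two span all matrices. The same holds after applying $\wedge^2$. Each spanning property is witnessed by a nonzero polynomial in the entries, so it holds almost everywhere. Positivity and invertibility also hold almost everywhere.

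**Geometry.** From now on the system is regular. A positive matrix maps $\Delta$ to a set of finite diameter in Hilbert's projective metric, and strictly contracts that metric (Birkhoff, 1957). Hence there is a $\lambda<1$ with
$$d_w\lesssim\lambda^{|w|}. \tag{1}$$
Since $\Delta_{vw}\subseteq\Delta_w$, every cylinder meets $K$, and $K\cdot w\subseteq K$. By König's lemma, each point of $K$ lies in a chain $\Delta_{a_1}\supseteq\Delta_{a_2a_1}\supseteq\cdots$. It is therefore a limit of beliefs of histories.

Let $H$ be the space of row vectors with coordinate sum zero. Let $\tilde T_w$ be $T_w$ rescaled so that the largest entry of $\zeta_w=\tilde T_w\mathbf 1$ is $1$.

**Lemma 1.** *(a) We have $x\zeta_w\asymp1$ on $\Delta$, and there are linear maps $\Lambda_w:\wedge^2\mathbb R^n\to H$ such that*
$$x\cdot w-x'\cdot w=\frac{\Lambda_w(x\wedge x')}{(x\zeta_w)(x'\zeta_w)}. \tag{2}$$
*Moreover, $\|\Lambda_w\|\asymp d_w\asymp d_{aw}$ for every $a\in\Sigma$.*

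*(b) There is a finite set $\mathcal V$ of nonempty words such that, for every linear functional $\psi$ on $\wedge^2\mathbb R^n$ and all $x,x'\in\Delta$,*
$$\max_{v\in\mathcal V}\big|\psi\big((x\cdot v)\wedge(x'\cdot v)\big)\big|\ \gtrsim\ \|\psi\|\,|x-x'|.$$

*Proof.* (a) If $w$ is empty, then $\zeta_w=\mathbf 1$. Otherwise $\zeta_w$ is some $T_a$ times a positive vector, so the ratios of its entries are bounded. Over the common denominator in (2), the left side has numerator $(x'\zeta_w)x\tilde T_w-(x\zeta_w)x'\tilde T_w$. This expression is bilinear and antisymmetric with values in $H$, and so defines $\Lambda_w$. Equation (2) gives $d_{aw}\le d_w\lesssim\|\Lambda_w\|$. Since $T_a$ is invertible, the wedges of pairs of vertices of $\Delta_a$ form a basis of $\wedge^2\mathbb R^n$. Applying (2) to these pairs gives $\|\Lambda_w\|\lesssim d_{aw}$.

(b) For $\omega\ne0$, the vectors $\omega\wedge^2T_v$ with $v$ nonempty span a nonzero invariant subspace, and hence the whole space. So for unit $\omega$ and $\psi$, some $v$ has $\psi(\omega\wedge^2T_v)\neq0$. By compactness, finitely many words suffice, with a uniform lower bound. Now take $\omega=x\wedge x'$. Equation (2) for the empty word gives $|\omega|\gtrsim|x-x'|$, and $(x\cdot v)\wedge(x'\cdot v)$ equals $\omega\wedge^2T_v$ divided by $p(v\mid x)p(v\mid x')\le1$. ∎

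**Values.** The function $J_u(s,x,\sigma)$ is linear in $u$ and in $x$, and is bounded by $\|u\|_\infty/(1-\gamma)$. It is continuous in $\sigma$ on the compact space of plans, so the maxima defining $V$ and $Q$ are attained. For $u$ in a bounded set, $J$, $V$, $Q$ and $G$ are uniformly Lipschitz in $x$.

For $|w|\ge k$, a superscript $w$ means evaluation after $w$. For example, $G_u^w(x,c)=G_u(s(w),x\cdot w,c)$. Telescoping the Bellman equation gives the performance difference identity (see Kakade and Langford, 2002):
$$V_u^w(x)-J_u^w(x,\sigma)=\sum_{j\ge0}\gamma^j\sum_{|w'|=j}p(w'\mid x\cdot w)\,G_u^{ww'}\big(x,\sigma(w')\big). \tag{3}$$
Here $w'$ ranges over the records that $\sigma$ can generate, $\sigma(w')$ is its next intervention, and $0^0=1$.

Let $1_{sc}$ be the utility function that pays $1$ whenever $c$ is chosen in context $s$, and $0$ otherwise.

**Lemma 2.** *If $(\gamma,k)$ is admissible, there is a $\beta<1$ with the following property. For all $u,s,x$, all $c'\ne c$ and all $t\ge0$, replacing $u$ by $u+t1_{sc}$ increases $Q_u(s,x,c)-Q_u(s,x,c')$ by at least $(1-\beta)t$.*

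*Proof.* Number the rounds from $0$. A plan that begins with $c$ gains at least $t$. We claim that a plan that begins with $c'$ collects the subsidy at most once in rounds $1,\dots,k'$, where $k'=\max(k,1)$. This is trivial if $k'=1$.

Otherwise let $a_i$ be the letter of round $i$, with $s=a_{-k}\cdots a_{-1}$. Round $i$ has context $s$ iff $a_l=a_{l-i}$ whenever $i-k\le l<i$. If rounds $i$ and $j$ both have context $s$, with $1\le i<j\le k$, then
$$a_i=a_{i-j}=a_{-j}=a_0 .$$
So round $i$ uses $c'$ and collects nothing. This proves the claim.

Such a plan therefore gains at most $\beta t$, where $\beta=\gamma+\gamma^{k'+1}/(1-\gamma)$. Admissibility says exactly that $\beta<1$. ∎

## Appendix B: Proof of Proposition 1

Call two beliefs $b,b'$ *compatible* for $u$ if
$$\min_c\ \max\{G^w_u(b,c),\,G^w_u(b',c)\}=0\qquad\text{for every } w \text{ with } |w|\ge k .$$
If a recursive $\epsilon$-adequate coarsening merges two histories, then for their beliefs this minimum is at most $\epsilon$ for every $w$. So if (ii) fails for some $\rho$, compactness yields a compatible pair at distance at least $\rho$. Let $\mathcal B_\rho$ be the set of $u$ that have such a pair. It suffices to prove (i) for almost every $u\in\mathcal B_\rho$, for each rational $\rho>0$.

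The set of triples $(u,b,b')$ with $b,b'$ compatible and $|b-b'|\ge\rho$ is closed. Hence $\mathcal B_\rho$ is closed, and the lexicographically least such pair $(b_u,b'_u)$ is a Borel function of $u$. By Lusin's theorem, $\mathcal B_\rho$ is, up to a null set, a countable union of compact sets $F$ on which this function is continuous. By Lebesgue's density theorem and Fubini's theorem, almost every $u\in F$ satisfies
$$0\text{ is a density point of }\{t:u+t1_{sc}\in F\}\quad\text{for every } s \text{ and } c. \tag{4}$$
Fix such $F$ and $u$.

Write $\Gamma^w(x,\sigma)=V^w_u(x)-J^w_u(x,\sigma)\ge0$. Call $\sigma$ *live* at $w$ if $\Gamma^w(y,\sigma)=0$ for some $y\in\Delta$. Call $c$ live at $w$ if it begins a live plan, that is, if $G_u^w(y,c)=0$ for some $y$. For $N\ge k$, put
$$r_N=\sup\{\Gamma^w(x,\sigma):\ |w|\ge N,\ x\in\Delta,\ \sigma\text{ live at }w\}.$$
By (1), $r_N\to0$. Also,
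$$G^w_u(x,c)\le r_N\quad\text{whenever } |w|\ge N \text{ and } c \text{ is live at } w. \tag{5}$$
If some $r_N$ is zero, then (i) holds. We suppose that every $r_N$ is positive and derive a contradiction. In Steps 1 and 2 we fix $v\in\mathcal V$ and put $q=b_u\cdot v$ and $q'=b'_u\cdot v$. These are interior points of $\Delta$.

**Step 1: live interventions have nearly equal regret at $q$ and $q'$.** We claim that
$$\sup\{|G^w_u(q,c)-G^w_u(q',c)|:\ |w|\ge N,\ c\text{ live at }w\}=o(r_N). \tag{6}$$
Suppose not. Then there are $N_i\to\infty$, words $w_i$ with $|w_i|\ge N_i$ and a common context $s$, and an intervention $c$ live at every $w_i$, such that
$$|G^{w_i}_u(q,c)-G^{w_i}_u(q',c)|/r_{N_i}\quad\text{is bounded away from } 0. \tag{7}$$
Choose $\sigma_i$ live at $w_i$ and beginning with $c$. Let $\tau^*=1/(1-\beta)$. For $\tau\in[0,\tau^*]$ put $u_i(\tau)=u+\tau r_{N_i}1_{sc}$, and define
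$$A_i(x,\tau)=\frac{V^{w_i}_{u_i(\tau)}(x)-J^{w_i}_u(x,\sigma_i)}{r_{N_i}},\qquad B_i(x,\tau)=\frac{Q^{w_i}_{u_i(\tau)}(x,c)-J^{w_i}_u(x,\sigma_i)}{r_{N_i}}.$$

We have $0\le B_i\le A_i\le1+\tau^*/(1-\gamma)$. Both functions are convex and $(1-\gamma)^{-1}$-Lipschitz in $\tau$. After multiplication by $x\zeta_{w_i}\asymp1$, both are maxima of linear functions of $x$, and hence convex in $x$. Uniformly bounded convex functions are uniformly Lipschitz on compact subsets of the interior of $\Delta$. By the Arzelà–Ascoli theorem, we may pass to a subsequence along which $A_i\to A$ and $B_i\to B$ locally uniformly on $\operatorname{int}\Delta\times[0,\tau^*]$.

By (5) and Lemma 2, $c$ is optimal for $u_i(\tau^*)$ in context $s$ throughout $\Delta_{w_i}$. Therefore
$$A(\cdot,\tau^*)=B(\cdot,\tau^*). \tag{8}$$

Now fix $\tau\in(0,\tau^*)$. By (4), there are $\tau_i\to\tau$ with $\tilde u_i=u_i(\tau_i)\in F$. Put $q_i=b_{\tilde u_i}\cdot v$ and $q'_i=b'_{\tilde u_i}\cdot v$. Continuity on $F$ gives $q_i\to q$ and $q_i'\to q'$.

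By compatibility, after every continuation of $vw_i$ some intervention is optimal for $\tilde u_i$ from both starting beliefs. Let $\pi_i$ be a plan that always chooses such an intervention. By (3), $\pi_i$ attains $V^{w_i}_{\tilde u_i}$ at both $q_i$ and $q'_i$. Since $J$ is linear in the utility function,
$$J^{w_i}_{1_{sc}}(q_i,\pi_i)\quad\text{and}\quad J^{w_i}_{1_{sc}}(q'_i,\pi_i)$$
are subgradients at $\tau_i$ of $A_i(q_i,\cdot)$ and $A_i(q'_i,\cdot)$, respectively. These numbers are bounded, and they differ by $O(d_{w_i})\to0$. Passing to the limit in the subgradient inequalities, we find that $A(q,\cdot)$ and $A(q',\cdot)$ have a common subgradient at $\tau$.

As $\tau$ was arbitrary, these two Lipschitz functions have equal derivatives almost everywhere, and so differ by a constant. The same argument applies to $B$, using the plan that begins with $c$ and chooses a common optimal intervention thereafter. By (8),
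$$(A-B)(q,0)-(A-B)(q',0)=(A-B)(q,\tau^*)-(A-B)(q',\tau^*)=0 .$$
But $(A_i-B_i)(x,0)=G^{w_i}_u(x,c)/r_{N_i}$, so this contradicts (7). Hence (6) holds.

**Step 2: so do live plans.** Let $\sigma$ be live at $w$, with $|w|\ge N$. All the probabilities in (3) are positive. Applying (3) at a point where $\Gamma^w(\cdot,\sigma)$ vanishes shows that $\sigma(w')$ is live at $ww'$ whenever $\gamma^{|w'|}>0$.

Now compare (3) at $q$ and at $q'$. The regrets that occur are at most $r_N$ by (5), and differ by $o(r_N)$ by (6). For each $j$, the two distributions over $w'$ differ in total variation by $O(d_w)$. Hence, uniformly in $w$ and $\sigma$,
$$|\Gamma^w(q,\sigma)-\Gamma^w(q',\sigma)|\le\frac{o(r_N)+O(\lambda^N)\,r_N}{1-\gamma}=o(r_N). \tag{9}$$

**Step 3: the contradiction.** Choose $w$ with $|w|\ge N$, a plan $\sigma$, and beliefs $x,y$ such that $\Gamma^w(x,\sigma)\ge r_N/2$ and $\Gamma^w(y,\sigma)=0$. Choose $\sigma'$ with $\Gamma^w(x,\sigma')=0$, and put
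$$g=\Gamma^w(\cdot,\sigma)-\Gamma^w(\cdot,\sigma').$$
Then $g(x)-g(y)\ge r_N/2$. The value function cancels in $g$, so $g(b)=(b\cdot w)\ell$ for some column vector $\ell$. By (2), the functional $\psi(\omega)=\Lambda_w(\omega)\ell$ has $\|\psi\|\gtrsim r_N$. By Lemma 1(b) and (2) again,
$$\max_{v\in\mathcal V}|g(b_u\cdot v)-g(b'_u\cdot v)|\gtrsim\rho\,r_N .$$
Both plans are live and $\mathcal V$ is finite, so (9) says that the left side is $o(r_N)$. This is a contradiction for large $N$, and (i) follows.

Finally, if (i) and (ii) both hold, a finite coarsening determines the belief. Histories then yield only finitely many beliefs, so $K$ is finite. ∎

## Appendix C: Proof of Propositions 2(a) and 3(a)

It suffices to work in a fixed bounded cube $\mathcal U$ of utility functions.

**Lemma 3.** *Let $(\gamma,k)$ be admissible, let $s$ be a context, and let $X\subseteq\Delta$ be nonempty with diameter at most $\delta$. For all $u\in\mathcal U$ outside a set of measure $O(\delta)$, one intervention is the unique optimum in context $s$ throughout $X$.*

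*Proof.* Fix $x\in X$. If the conclusion fails for $u$, then $|Q_u(s,x,c)-Q_u(s,x,c')|\lesssim\delta$ for some $c\ne c'$. By Lemma 2, on each line parallel to $1_{sc}$ this inequality confines $u$ to a segment of length $O(\delta)$. Apply Fubini's theorem and sum over $c,c'$. ∎

*Proof of Proposition 2(a).* If $D<1$, then $K$ has countable covers with arbitrarily small total diameter. By Lemma 3, almost every $u$ has a unique optimum at every point of $K$, in every context. We finish as in Rabin (1963). Each point of $K$ has a neighborhood on which the optimum in each context is constant. Long cylinders are small and meet the compact set $K$, so every sufficiently long cylinder lies in one of these neighborhoods. ∎

*Proof of Proposition 3(a).* We first verify Algorithm 1. The set $\mathcal P$ is closed under taking prefixes, so $\phi(ha)$ is the longest suffix of $\phi(h)a$ in $\mathcal P$. Thus $\phi$ is recursive.

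A word with a settled suffix is settled. Hence every suffix of an unsettled word is unsettled, and all unsettled words lie in $\mathcal P$. If $h$ is settled, its shortest settled suffix lies in $\mathcal P$, so $\phi(h)$ is settled. The intervention that settles $\phi(h)$ then has regret at most $\epsilon$ after $h$. If $h$ is unsettled, then $\phi(h)=h$ and no other history has this value. Thus $\phi$ is $\epsilon$-adequate.

An unsettled word of length at least $k$ has $d_w\gtrsim\epsilon$, and so has length $O(\log(1/\epsilon))$ by (1). By Lemma 3, such a word is unsettled only for a set of $u\in\mathcal U$ of measure $O(d_w)$. Fix $D_1>\max(D^*,1)$. For small $\epsilon$,
$$\int_{\mathcal U}|\mathcal P|\,du\ \lesssim\ \log(1/\epsilon)\Big(1+\sum_{d_w\gtrsim\epsilon}d_w\Big)\ \lesssim\ \epsilon^{1-D_1}\log(1/\epsilon),$$
since $\sum_w d_w^{D_1}<\infty$. By Markov's inequality and the Borel–Cantelli lemma, almost every $u$ has $M_u(2^{-j})\le j^3\,2^{j(D_1-1)}$ for all large $j$. As $M_u$ is monotone, $\alpha(u)\le D_1-1$. Now let $D_1$ decrease to $\max(D^*,1)$. ∎

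## Appendix D: Proof of Propositions 3(b) and 2(b)

Fix $1<D_1<D_2<D$ with $D_2-D_1>\alpha$. Note that $D\le\dim H$, so $\dim H\ge2$. For small $\delta$, put $\epsilon=\delta^{D_2/D_1}\le\delta$.

**Step 1: reduction to hyperplanes.** Let $c_1$ witness that the system is revealing, and let $c_0\ne c_1$. If $\gamma=0$, let $s_0$ be any context. Otherwise $k\ge2$, and we let $s_0$ be a context whose last two interventions are $c_0,c_1$. Put $u_0(s,c,e)=0$ if $c=c_0$ or $(s,c)=(s_0,c_1)$, and $u_0(s,c,e)=-1$ otherwise. On a small open ball $\mathcal U$ about $u_0$, every penalized choice has regret greater than $1/2$ at all beliefs.

Consider the two plans that start in context $s_0$ with $c_1$ or $c_0$, and then choose $c_0$ forever. If $\gamma>0$, neither returns to $s_0$, so both continue optimally. If $\gamma=0$, the continuation is irrelevant. In both cases, for $u\in\mathcal U$,
$$Q_u(s_0,x,c_1)-Q_u(s_0,x,c_0)=x\,\ell(u),$$
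where $\ell$ is linear and $\ell(u_0)=0$. The coefficient of $u(s_0,c_1,e)$ in $\ell(u)$ is $T_{c_1e}\mathbf 1$, so $\ell$ maps onto $\mathbb R^n$. Outside a null set of $u$, we can write
$$x\,\ell(u)=\chi\,(\langle\theta,x\rangle-t)\qquad(x\in\Delta),$$
with $\chi>0$, $t\in\mathbb R$, and $\theta$ in the unit sphere $\mathbb S$ of $H$.

Say that $x$ and $x'$ *conflict* for $(\theta,t)$ if, for some $w$ ending in $s_0$, one of the numbers $\langle\theta,x\cdot w\rangle-t$ and $\langle\theta,x'\cdot w\rangle-t$ is above $\epsilon$ and the other is below $-\epsilon$. If $\chi\epsilon\le1/2$, a recursive $\chi\epsilon$-adequate coarsening cannot merge histories whose beliefs conflict. Conflict is an open condition, and points of $K$ are limits of beliefs of histories. So $M_u(\chi\epsilon)$ is at least the size of any finite, pairwise conflicting subset of $K$. We will prove the following.

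> **Claim.** For every small $\delta$, there is a subset of $\mathbb S\times[-2,2]$ of measure $\gtrsim1$ on which $K$ has $\gtrsim\epsilon^{-(D_2-D_1)}$ pairwise conflicting points.

Given the claim, the pairs $(\theta,t)$ that lie in these subsets for infinitely many $\delta=2^{-j}$ form a set of positive measure. Letting $\chi$ range over a small interval $(0,\chi_0)$ and pulling back by the linear surjection $\ell$, we obtain a positive-measure subset of $\mathcal U$ on which $\alpha(u)\ge D_2-D_1>\alpha$.

**Step 2: a family of aligned words.** The set $K\cdot s_0\subseteq K$ is a bi-Lipschitz image of $K$, and so has dimension $D$. By Frostman's lemma (Mattila, 2015, Theorem 2.7), it carries a probability measure $\nu$ that gives mass $O(r^{D_2})$ to each ball of radius $r$.

Take a maximal $5\delta$-separated subset of $K\cdot s_0$. By (1) and Lemma 1(a), each of its points lies in a cylinder $\Delta_w$ such that $w$ ends in $s_0$ and $\delta\lesssim d_w\le\delta$. Distinct points give distinct words, so we may call the points $y_w$. Partition $K\cdot s_0$ into cells according to the nearest $y_w$, and let $\nu_w\lesssim\delta^{D_2}$ be the mass of the cell of $y_w$.

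The maps $\Lambda_w/\delta$ have norm $\asymp1$. Fix a small constant $\eta>0$. By the pigeonhole principle, there are a map $\Lambda$ of norm $\asymp1$ and a subfamily $\mathcal W$ of our words such that
$$\sum_{w\in\mathcal W}\nu_w\gtrsim1,\qquad\|\Lambda_w/\delta-\Lambda\|\le\eta\quad(w\in\mathcal W).$$
Choose $\theta_0\in\mathbb S$ so that $\psi=\langle\theta_0,\Lambda(\cdot)\rangle$ has norm $\|\Lambda\|$. Let $\Theta\subseteq\mathbb S$ be the cap of radius $\eta$ about $\theta_0$. For $\theta\in\Theta$ and $w\in\mathcal W$, the functional $\langle\theta,\Lambda_w(\cdot)\rangle/\delta$ is within $O(\eta)$ of $\psi$.

Given $x\ne x'$, choose $v\in\mathcal V$ as in Lemma 1(b), and note that $|(x\cdot v)\wedge(x'\cdot v)|\lesssim|x-x'|$. If $\eta$ is small enough, depending only on the system, (2) gives a constant $\kappa>0$ such that
$$|\langle\theta,\ x'\cdot vw-x\cdot vw\rangle|\ge\kappa\,\delta\,|x-x'|\qquad(\theta\in\Theta,\ w\in\mathcal W), \tag{10}$$
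and the inner product has the same sign for all these $\theta$ and $w$.

Call $x$ *bracketed* for $(\theta,t)$ if, for every $v\in\mathcal V$ and each sign, some $w\in\mathcal W$ satisfies
$$2\epsilon\le\pm\big(\langle\theta,x\cdot vw\rangle-t\big)\le4\epsilon .$$
If $\theta\in\Theta$, a bracketed $x$ conflicts with every $x'$ at distance at least $r=6\epsilon/(\kappa\delta)$. To see this, use the word $v$ from (10) and the sign opposite to that of the inner product.

**Step 3: most points are bracketed.** Identify the affine hull of $\Delta$ with $H$ by orthogonal projection, which leaves $\langle\theta,x\rangle$ unchanged. For a finite, compactly supported measure $m$ on $H$, let
$$I(m)=\iint|y-y'|^{-D_1}\,dm(y)\,dm(y').$$
Since $0<D_1<\dim H$, the Fourier formula for energy (Mattila, 2015, Theorem 3.10), written in polar coordinates, states that
$$\int_{\mathbb S}\int_{\mathbb R}|\hat m(\xi\theta)|^2\,|\xi|^{D_1-1}\,d\xi\,d\theta=\text{const}\cdot I(m). \tag{11}$$
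We have $I(\nu)<\infty$ because $D_1<D_2$.

Choose any points $x_w\in\Delta_w$ for $w\in\mathcal W$. Let $m$ spread mass $\nu_w$ uniformly over the ball of radius $\epsilon$ about each $x_w$. We check that $I(m)\lesssim1$. Pairs of points in the same ball contribute
$$\lesssim\sum_w\nu_w^2\,\epsilon^{-D_1}\lesssim\delta^{D_2}\epsilon^{-D_1}=1 .$$
For $w\ne w'$, points of the two balls are at least $|y_w-y_{w'}|/5$ apart, whereas points of the two cells are at most $3|y_w-y_{w'}|$ apart. So the remaining pairs contribute $\lesssim I(\nu)$.

For a shift $|t_0|\le3\epsilon$, let $f(\theta,t)$ be the density at $t+t_0$ of the image of $m$ under $\langle\theta,\cdot\rangle$. It is continuous, and $f(\theta,t)>0$ implies that $|\langle\theta,x_w\rangle-t-t_0|\le\epsilon$ for some $w\in\mathcal W$. Let $f_*$ be the function obtained with $x_w=y_w$ and $t_0=0$.

The Fourier transform of $f$ in $t$ has modulus $|\hat m(\xi\theta)|\le1$. Together with (11), this gives $\|f\|_2\lesssim1$ on $\mathbb S\times\mathbb R$. Passing from $f_*$ to $f$ moves each piece of mass by $O(\delta)$, so their transforms differ by $O(\delta|\xi|)$. We use this bound for $|\xi|\le\delta^{-1/2}$, and (11) for larger $|\xi|$. Plancherel's theorem gives
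$$\|f-f_*\|_2^2\lesssim\delta^{1/2}+\delta^{(D_1-1)/2}\to0, \tag{12}$$
uniformly in the points $x_w$ and the shift $t_0$.

The integral of $f_*$ over $\Theta\times[-2,2]$ is $\gtrsim1$, and $\|f_*\|_2\lesssim1$. By the Cauchy–Schwarz inequality, $f_*\gtrsim1$ on a set $\Omega\subseteq\Theta\times[-2,2]$ of measure $\gtrsim1$. Given $x\in\Delta$, apply (12) and Chebyshev's inequality to the $2|\mathcal V|$ choices $x_w=x\cdot vw$ and $t_0=\pm3\epsilon$. It follows that $x$ is bracketed for all $(\theta,t)\in\Omega$ outside a set of measure $o(1)$, uniformly in $x$.

By Fubini's theorem, for small $\delta$ and at least half of $\Omega$, the bracketed points have $\nu$-measure at least $1/2$. For such $(\theta,t)$, a maximal $r$-separated set of bracketed points of $K$ has size
$$\gtrsim r^{-D_2}\asymp(\delta/\epsilon)^{D_2}=\epsilon^{-(D_2-D_1)}.$$
Its points conflict pairwise by Step 2. This proves the claim, and with it Proposition 3(b).

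Case (i) implies $\alpha(u)=0$. Proposition 2(b) therefore follows from Proposition 1 and Proposition 3(b) with $\alpha=0$. ∎

## Appendix E: Proof of Proposition 4

Let $|R_E|=m\ge n$ and $r=(2m)^{-1/D_0}$. Since $D_0<n-1$, for large $m$ we have $r<1/2$, and the interior of $\Delta$ contains $2m=r^{-D_0}$ points $y_a$, $a\in\Sigma$, at pairwise distances at least $4r$. The positive matrices
$$T_a=\frac{r\,\mathrm{Id}+(1-r)\mathbf 1y_a}{m}$$
form a system with $x\cdot a=rx+(1-r)y_a$. The sets $\Delta_a$ are disjoint.

Choose $0<r_-<r<r_+<1$. In every sufficiently close system, the sets $\Delta_a$ remain disjoint and each update map multiplies distances by a factor in $[r_-,r_+]$. Then $d_w\lesssim r_+^{|w|}$, and distinct cylinders of length $N$ are $\gtrsim r_-^N$ apart. The first fact bounds $D^*$ above. The second bounds $D$ below, by the mass distribution principle applied to the measure that gives each cylinder of length $N$ mass $(2m)^{-N}$. We obtain
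$$\frac{\log 2m}{\log(1/r_-)}\le D\le D^*\le\frac{\log 2m}{\log(1/r_+)} .$$
Both outer terms tend to $D_0$ as $r_\pm\to r$. Regular, revealing systems are open and dense, so they form a nonempty open subset of this neighborhood. ∎

## References

A. Aho and M. Corasick. Efficient string matching: an aid to bibliographic search. *Communications of the ACM*, 18, 1975.

N. Barnett and J. Crutchfield. Computational mechanics of input–output processes: structured transformations and the ε-transducer. *Journal of Statistical Physics*, 161, 2015.

G. Birkhoff. Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society*, 85, 1957.

N. Brodu. Reconstruction of epsilon-machines in predictive frameworks and decisional states. *Advances in Complex Systems*, 14, 2011.

K. Chalupka, P. Perona, and F. Eberhardt. Visual causal feature learning. In *UAI*, 2015.

K. Chalupka, F. Eberhardt, and P. Perona. Causal feature learning: an overview. *Behaviormetrika*, 44, 2017.

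M. Hutter. Extreme state aggregation beyond MDPs. arXiv:1407.3341, 2014.

A. Jurgens and J. Crutchfield. Divergent predictive states: the statistical complexity dimension of stationary, ergodic hidden Markov processes. arXiv:2102.10487, 2021.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 15, 1968.

D. Kinney and D. Watson. Causal feature learning for utility-maximizing agents. arXiv:2005.08792, 2020.

E. Kutay, A. Eryilmaz, and N. Shroff. Finite-memory control of POMDPs: fundamental limits and efficient design. arXiv:2611.03414, 2026.

J. Marstrand. Some fundamental geometrical properties of plane sets of fractional dimensions. *Proceedings of the London Mathematical Society*, 4, 1954.

S. Marzen and J. Crutchfield. Nearly maximally predictive features and their dimensions. arXiv:1702.08565, 2017.

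P. Mattila. *Fourier Analysis and Hausdorff Dimension*. Cambridge University Press, 2015.

A. Nayebi. What capable agents must know: selection theorems for robust decision-making under uncertainty. arXiv:2603.02491, 2026.

M. Rabin. Probabilistic automata. *Information and Control*, 6, 1963.

J. Richens and T. Everitt. Robust agents learn causal world models. In *ICLR*, 2024.

C. Shalizi and J. Crutchfield. Computational mechanics: pattern and prediction, structure and simplicity. *Journal of Statistical Physics*, 104, 2001.

E. Sondik. The optimal control of partially observable Markov processes over the infinite horizon: discounted costs. *Operations Research*, 26, 1978.

K. Yamin, N. Deka, M. Swaroop, A. Ting, J. Schneider, and B. Wilder. What must generalist agents remember? arXiv:2606.18746, 2026.
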